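# Odd Moments Determine the Support Recovery Threshold of the Group Lasso, With Applications to Structural Health Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how strong a random group-sparse signal must be for the group Lasso to identify its support in a fixed incoherent dictionary. For the ordinary Lasso, the required strength does not depend on the sparsity. We show that for groups it does, and that the dependence is set by the first nonvanishing odd moment of the directions of the nonzero blocks. Suppose that this moment has order $2k+1\ge3$, that the blocks are orthonormal with inter-block coherence $\mu$, and that $s$ of them are active. Then the required strength exceeds the usual noise level by the factor $\max\{1,s\mu^2(s\mu)^{1/k}\}$. This factor suffices under the standard coherence conditions. For every direction law with these moments there are dictionaries for which it is necessary, however the estimator is tuned. When $\mu\asymp N^{-1/2}$, the square-root bottleneck is thus followed by further bottlenecks at $s\asymp N^{3/4},N^{5/6},N^{7/8},\dots$. They also occur in the cosine-plus-spike dictionary used to locate material defects. There, skewed temporal profiles force the strength to grow linearly in $s$ beyond $N^{3/4}$.

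**Index Terms:** anomaly detection, block coherence, cavity method, group Lasso, primal-dual witness, support recovery

## I. Introduction

Consider observations

$$y=X\beta+w,\qquad w\sim\mathcal N(0,\sigma^2I),\tag{1}$$

where $\sigma>0$ and the fixed dictionary $X=[X_1\cdots X_G]\in\mathbb R^{n\times p}$ consists of $G$ blocks of $d$ unit-norm columns. Only $s$ blocks of $\beta$ are nonzero. The task is to find them with the group Lasso [2],

$$\hat\beta\in\arg\min_{\beta'}\ \tfrac12|y-X\beta'|^2+\lambda\sum_{g=1}^G|\beta'_g|.\tag{2}$$

For $d=1$, Candès and Plan [3] proved that a random support with random signs is recovered as soon as the nonzero entries exceed a multiple of $\sigma\sqrt{\log p}$, even for nearly linear sparsity. Kadkhodaie Elyaderani, Jain, Druce, Gonella and Haupt [1] reached the same range of sparsity for groups. For fixed $d$ and $s\ge\log p$, however, their guarantee requires block norms of order $\sigma s$. They trace the loss to the fact that (2) rotates each nonzero block, whereas the Lasso reproduces a sign exactly. In their application, the condition expresses a tradeoff between how many defects there are and how weak they may be.

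Their proof uses only that the directions $\beta_g/|\beta_g|$ are independent and centered. This raises a question with no scalar counterpart, since a centered sign is automatically symmetric: *does the shape of the direction law, beyond its mean, affect the signal strength that the group Lasso needs?*

It does. The rotation is nonlinear, so it gives a centered but asymmetric direction a small mean. The $s$ small means can add up and activate a spurious block. We compute the size of this effect and show that it is the only obstruction.

### A. Prior Work and Our Contributions

Support recovery under irrepresentability conditions is studied in [5], [6], and the treatment of the rotation in [1] comes from [6]. Recovery at the noise level is known when the sparsity is at most of the order of the inverse coherence [7], a restriction called the square-root bottleneck. The average-case analyses [4], [8] pass this bottleneck for noiseless recovery, and [4] also treats prediction. The noisy result in [9] assumes Rademacher entries and bounded noise, and its condition deteriorates as $\sqrt s$. The closest work is [1]. We know of no earlier result in which higher odd moments of the directions affect the threshold.

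For fixed block size, our contributions are as follows.

- We give a sufficient signal strength in terms of the number of vanishing odd moments. With centering alone, it reduces the order $\sigma s$ in [1] to at most $\sigma(\sqrt s+\sqrt{\log p})$.
- We prove a matching converse for every centered law that is not symmetric. It holds for all $\lambda$ simultaneously.
- We determine the threshold in the cosine-plus-spike dictionary of [1], under an explicit nondegeneracy condition on the law.

The proofs combine the primal-dual witness method [10], the cavity or leave-one-out method [11], [12], and Lindeberg's moment matching [13]. Concentration of random fixed points is studied by other means in [14]. The new ingredients are a spectral bound on all single-block perturbations at once, and an expansion in which the size of a term is tied to its polynomial degree.

### B. Notation and Organization

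We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Subscripts index blocks. The set of nonzero blocks is $S$, and $\lambda_0:=\sigma\sqrt{\log p}$. A dictionary of the form $X_0\otimes I_d$, with one block for each column of $X_0$, is called *multi-frame*. The constants in $C$ and $O(\cdot)$ depend only on $d$ and on the integer $k$ defined below.

Section II states the general results and Section III treats the application. Sections IV and V prove the theorems, Section VI concludes, and the appendix proves the lemmata.

## II. Main Theoretical Results

**Definition 1.** The inter-block and intra-block coherences of $X$ are

$$\mu_B=\max_{g\ne g'}\|X_g^TX_{g'}\|,\qquad \mu_I=\max_g\|X_g^TX_g-I\|.$$

**Definition 2.** A random unit vector $\theta\in\mathbb R^d$ is *$k$-balanced* if $\mathbb E\,\theta^{\otimes l}=0$ for all odd $l\le2k-1$. The *order* of its law is the largest such $k$.

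Thus 1-balanced means centered, and the order is infinite exactly when $\theta$ and $-\theta$ have the same law. Fix $k\ge1$. The signal is $\beta_g=\alpha_g\theta_g$ for $g\in S$, with deterministic magnitudes $\alpha_g\ge\alpha$, and:

- $M_1$) $S$ is uniform among the subsets of $\{1,\dots,G\}$ of size $s\ge1$.
- $M_2$) Each direction $\theta_g$ is $k$-balanced.
- $M_3$) The directions, the support and the noise are mutually independent.

The second assumption in [1] asks instead that each entry have a centered sign. That does not imply $\mathbb E\theta_g=0$ (see Section III), although the application of Hoeffding's inequality in [1] uses this identity. We therefore assume it.

### A. Main Result

Define

$$\kappa=\mu_I+s\mu_B^2,\qquad \Theta=\kappa\,(s\mu_B)^{1/k}.$$

**Theorem 1.** *There are $c_*,C_*>0$, depending only on $d$ and $k$, with the following property. Assume $M_1$–$M_3$ and*

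1. $\mu_I\le c_*$ *and* $\mu_B\le c_*/\log p$,
2. $s\le \dfrac{c_*}{\log p}\min\{G/\|X\|^2,\ \mu_B^{-2}\}$,
3. $\lambda\ge C_*\lambda_0$,
4. $\alpha\ge C_*\lambda\max\{1,\Theta\}$.

*Then, with probability at least $1-3p^{-2}$, the solution of (2) is unique, has support $S$, and satisfies $\max_g|\hat\beta_g-\beta_g|\le2\lambda$. If $X$ is multi-frame, $\Theta$ may be replaced by $\sqrt\Theta$.*

**Theorem 2.** *Let $\nu$ be any law on the unit sphere of order $k$, with $1\le k<\infty$. There are $c_*,C_*>0$ depending only on $\nu$, and for every $N$ a dictionary with*

$$G=2N,\qquad \mu_I=0,\qquad \|X\|^2=2,\qquad N^{-1/2}\le\mu_B\le2N^{-1/2},$$

*for which the following holds. Assume $M_1$ and $M_3$, let all directions have law $\nu$, and let all magnitudes equal $\alpha$. If $s\le c_*N/\log p$ and*

$$C_*\lambda_0\le\alpha\le c_*\Theta\lambda_0,$$

*then, with probability at least $1-s/N$, there is no $\lambda>0$ for which (2) has a solution with support $S$.*

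For fixed $d$, conditions 1 and 2 are those of [1] up to constants, and the dictionaries of Theorem 2 satisfy them. Hence, once $\Theta$ exceeds a constant, $\lambda_0\Theta$ is the exact order of the strength that guarantees recovery. For these dictionaries,

$$\Theta\asymp(s/s_k)^{1+1/k},\qquad s_k:=N^{(2k+1)/(2k+2)}.$$

The table lists the first cases. Its last column omits logarithmic factors.

| First nonzero odd moment | Largest $s$ recoverable at $\alpha\asymp\lambda_0$ | $\alpha/\sigma$ needed at $s\asymp N/\log N$ |
|---|---|---|
| third | $N^{3/4}$ | $s^{1/2}$ |
| fifth | $N^{5/6}$ | $s^{1/4}$ |
| seventh | $N^{7/8}$ | $s^{1/6}$ |

For a symmetric law, Theorem 1 applies with every $k$.

## III. Application: Structural Anomaly Detection

### A. Approach

In [1], a wavefield is recorded at $N$ pixels over $d$ frames. It is modeled as $UB_1+B_2$ plus noise, where $U$ is the orthogonal two-dimensional discrete cosine transform (DCT) matrix and $B_1,B_2\in\mathbb R^{N\times d}$. The nonzero rows of $B_2$ mark the defects. We take spatial blocks of one pixel, so that each row is a group and its direction is a temporal profile. After reordering coordinates,

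$$X=[\,U\mid I_N\,]\otimes I_d.\tag{3}$$

We use only that $U$ is orthogonal, has entries bounded by $2/\sqrt N$, and has a constant column.

### B. Main Results

**Theorem 3.** *Let $X$ be given by (3). Assume $M_1$ and $M_3$, with directions of law $\nu$ of order $k$, $1\le k<\infty$, and put $\Sigma=\mathbb E\theta\theta^T$. There are $c_*,C_*>0$ depending only on $\nu$ such that the following hold for $s\le c_*N/\log p$.*

*(a) If $\lambda=C_*\lambda_0$ and $\alpha\ge C_*^2\lambda_0\max\{1,\sqrt\Theta\}$, then (2) recovers $S$ with probability at least $1-3p^{-2}$.*

*(b) Suppose that*

$$\mathbb E\big[(\theta^T\Sigma\theta)^k\,\theta\big]\ne0.\tag{4}$$

*If all magnitudes equal $\alpha$ and $C_*\lambda_0\le\alpha\le c_*\sqrt\Theta\,\lambda_0$, then with probability at least $1-s/N$ no $\lambda>0$ gives a solution with support $S$.*

For $k=1$, the threshold is therefore

$$\alpha\asymp\sigma\sqrt{\log N}\,\max\{1,\ s/N^{3/4}\}.$$

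A tradeoff that is linear in $s$ does occur, but only beyond $N^{3/4}$ active groups, and with a far smaller slope than the bound in [1].

Every order occurs with two frames. Let $\theta=(\cos\varphi,\sin\varphi)$, where $\varphi$ has density

$$\frac1{2\pi}\Big[1+\frac14\cos2\varphi+\frac18\cos(2k+1)\varphi+\frac{2k+3}{8(2k+1)}\cos(2k+3)\varphi\Big].$$

This law has order $k$. Here $\theta^T\Sigma\theta=\frac12+\frac1{16}\cos2\varphi$, so the first coordinate in (4) is $32^{-k}/16$. Both entries of $\theta$ have centered signs, by evenness of the density and the Fourier series of $\operatorname{sign}\cos\varphi$. These laws thus also satisfy the assumptions of [1]. The choice $k=0$ gives centered signs with $\mathbb E\theta\neq0$.

## IV. Proof of Theorem 1

### A. Overview of Approach

We construct the dual vector on $S$ as a fixed point and split it into a deterministic bias and a fluctuation. The fluctuation has size $\sqrt{\log p}$ in any fixed direction, as it would for independent signs. The bias produces $\Theta$.

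Throughout, $\delta>0$ is a sufficiently small constant. The constants $C$ do not depend on it, and $c_*,C_*$ are chosen after it. Condition 2 forces $p$ to be large when $c_*$ is small.

### B. Well-Conditioning of the Sub-Dictionary

Put $\Gamma=X_S^TX_S$.

**Lemma 1** ([4, Lemma 1 and Eq. (2)], with Markov's inequality). *Under $M_1$, with probability at least $1-2p^{-4\log2}$,*

$$\tfrac12\|\Gamma-I\|\le48\mu_B\log p+6\mu_B\sqrt{2s\log p}+6\|X\|\sqrt{\frac{2s(1+\mu_I)\log p}{G}}+\frac{2s\|X\|^2}{G}+3\mu_I.$$

The reference takes $s\ge\log p$. For smaller $s$, the claim follows from $\|\Gamma-I\|\le\mu_I+s\mu_B$.

We may therefore condition on $S$ and assume

$$\max\{\|\Gamma-I\|,\ \kappa,\ 1/\log p\}\le\delta^3,\qquad \varsigma:=6\lambda_0/\alpha\le\delta.\tag{5}$$

### C. Construction of the Witness

Let $A=\Gamma^{-1}$ and $\tau=\lambda/\alpha$. Let $c_j$ and $c_j'$ be the traces of the $j$th diagonal blocks of $A$ and $A^{1/2}$, divided by $d$. Set

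$$F=A-\operatorname{diag}(c_jI),\qquad F'=A^{1/2}-\operatorname{diag}(c'_jI).$$

All of $\|F\|$, $\|F'\|$, $|c_j-1|$ and $|c_j'-1|$ are $O(\delta^3)$. Define

$$\xi=(6\lambda_0)^{-1}A^{1/2}X_S^Tw,\qquad w^\perp=(I-X_SAX_S^T)w,\qquad b_j=\beta_j/\alpha+\varsigma c_j'\xi_j.$$

The vector $\xi$ is $\mathcal N(0,I/(36\log p))$ and is independent of $w^\perp$. In particular, $\max_j|\xi_j|\le1$ with probability at least $1-p^{-11}$.

The map $\pi(v)=v/\max\{|v|,\tau/8\}$ is $(8/\tau)$-Lipschitz. Since $8\|F\|\le1/2$, the system

$$z_j=\pi(v_j)\quad(j\in S),\qquad v=b-\tau Fz+\varsigma F'\xi\tag{6}$$

has a unique solution $z=z(\lambda)$. Put

$$\check\beta=\beta_S+AX_S^Tw-\lambda Az,\qquad r_g(\lambda)=X_g^T(w^\perp+\lambda X_SAz).$$

Then $\alpha v_j=\check\beta_j+\lambda c_jz_j$.

**Lemma 2.**

*(a) If $|v_j|>\tau c_j$ for all $j\in S$ and $|r_g|<\lambda$ for all $g\notin S$, then $\check\beta$, extended by zero, is the unique solution of (2) and has support $S$.*

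*(b) If (2) has a solution with support $S$, then $|v_j|>\tau c_j$ for all $j\in S$ and $|r_g|\le\lambda$ for all $g\notin S$.*

*(c) Each $r_g$ is $C\sqrt s$-Lipschitz in $\lambda$.*

### D. Bias and Fluctuation of the Dual Vector

For a sufficiently large absolute constant $C_0$, set

$$\epsilon=C_0\sqrt{\tau\kappa}\ \text{ in general},\qquad \epsilon=C_0\tau\sqrt\kappa\ \text{ in the multi-frame case}.$$

In the two cases, respectively,

$$s\mu_B\epsilon^{2k}=C_0^{2k}(\tau\Theta)^k,\qquad s\mu_B\epsilon^{2k}=C_0^{2k}(\tau\sqrt\Theta)^{2k}.\tag{7}$$

**Lemma 3.** *Assume (5), $s\mu_B\ge1/8$ and $\lambda_0/4\le\lambda\le2\alpha$. There is a deterministic vector $m$ with $|m|\le C\sqrt s\,\epsilon^{2k}$ such that, for each fixed unit vector $a$, with probability at least $1-p^{-10}$,*

$$|a^T(z-m)|\le C\big(\delta\sqrt s\,\epsilon^{2k}+\sqrt{\log p}\big).$$

### E. Completing the Proof of Theorem 1

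For every block $g$, active or not, let

$$Y_g=\sum_{i\in S\setminus\{g\}}X_g^TX_i(Az)_i.$$

The linear map $z\mapsto Y_g$ has norm at most $2\mu_B\sqrt s$. If $s\mu_B<1/8$, then $|Y_g|\le1/4$ because $|z|\le\sqrt s$. Otherwise, apply Lemma 3 to the $p$ rows of these maps. With probability at least $1-p^{-9}$,

$$\max_g|Y_g|\le C\big(s\mu_B\epsilon^{2k}+\mu_B\sqrt{s\log p}\big)\le1/4,$$

by (7) and conditions 2 and 4.

The Gaussian vectors $X_g^Tw^\perp$ and $(AX_S^Tw)_j$ have covariance at most $2\sigma^2I$. By condition 3, all of them have norm at most $\lambda/4$ with probability at least $1-p^{-9}$.

On these events, $|r_g|\le\lambda/2$ for $g\notin S$. For $j\in S$, the identity $\Gamma Az=z$ reads $\Gamma_{jj}(Az)_j=z_j-Y_j$. Hence $|(Az)_j|\le3/2$ and $|\check\beta_j-\beta_j|\le2\lambda$. It follows that $\alpha|v_j|\ge\alpha-4\lambda>\lambda c_j$. Lemma 2(a) and a union bound finish the proof. ∎

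## V. Proof of Theorems 2 and 3

Theorem 3(a) is the multi-frame case of Theorem 1. We prove the two converses together. In this section $\delta$ may depend on $\nu$.

### A. The Leading Term of the Bias

With $\Sigma=\mathbb E\theta\theta^T$, define

$$V_j=\tau^2\sum_{i\ne j}F_{ji}\Sigma F_{ij},\qquad \Lambda_j=\tau F_{jj}-\tau^2\sum_{i\ne j}F_{ji}(I-\Sigma)F_{ij}.$$

The matrix $V_j$ describes the interference that block $j$ receives, and $\Lambda_j$ describes its feedback on itself.

**Lemma 4.** *In Lemma 3, let all magnitudes equal $\alpha$ and all directions have law $\nu$. There are $\gamma_0,\dots,\gamma_k>0$, depending only on $k$, such that the vector with blocks*

$$\bar m_j=\sum_{l=0}^k\gamma_l\,\mathbb E\big[(\theta^TV_j\theta)^l(\theta^T\Lambda_j\theta)^{k-l}\,\theta\big]\tag{8}$$

*satisfies $|a^T(m-\bar m)|\le C\delta\sqrt s\,\epsilon^{2k}$ whenever $\max_j|a_j|\le s^{-1/2}$.*

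Adding a multiple of $I$ to $\Lambda_j$ does not change (8), because the extra terms are odd moments of order at most $2k-1$.

### B. The Dictionaries

We choose a unit vector $e$ and an orthogonal projection $P$ on $\mathbb R^d$ with $Pe=e$.

- For Theorem 2, choose $e$ with $\mathbb E(e^T\theta)^{2k+1}>0$, which is possible because $\nu$ has order $k$. Put $P=ee^T$.
- For Theorem 3(b), let $e$ be the direction of the vector in (4). Put $P=I$.

Set

$$X=\begin{bmatrix}[U\mid I_N]\otimes P\\ I_{2N}\otimes(I-P)\end{bmatrix},\qquad W=\begin{bmatrix}0&U^T\\U&0\end{bmatrix},\qquad\text{so that}\quad X^TX=I+W\otimes P.$$

This dictionary has the parameters listed in Theorem 2. For $P=I$ it is (3) with zero rows appended, and we use the multi-frame value of $\epsilon$. The hypotheses of either converse imply $\Theta\ge1$, so $s\mu_B\ge1$ and $s\ge\sqrt N/2$.

Let $S_1$ and $S_2$ be the active cosine and spike blocks, let $g_0$ index the constant cosine, and put $\rho_j^2=\sum_{i\in S}W_{ji}^2$. Enlarge $S$ at random to a set $S'$ of size $2s$. We condition on $S,S'$ satisfying

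$$g_0\notin S,\qquad\|X_{S'}^TX_{S'}-I\|\le\delta^3,\qquad\sum_{j\in S_2}\rho_j^2\ge\frac{s^2}{8N}.\tag{9}$$

The first property fails with probability $s/(2N)$. The second fails with probability at most $2p^{-2}$, by Lemma 1. The sum in the third is $\sum_{j\in S_2,i\in S_1}U_{ji}^2$. Its mean is at least $s(s-1)/(4N)$, and exchanging one element of $S$ changes it by at most $4s/N$. Azuma's inequality, applied to the successive draws of $S$, bounds the third failure probability by $\exp(-s/C)$. Given (9), assumption (5) holds.

### C. The Biases Add Coherently

Assume $\tau\le1+4\delta$. Let $W_S$ be the principal submatrix of $W$ on $S$. Then $A=I+Z\otimes P$, where

$$Z=-W_S(I+W_S)^{-1}=-W_S+W_S(I+W_S)^{-1}W_S.$$

Since $\rho_j\le\|W_S\|\le\delta$ for $j\in S$, these expressions give

$$Z_{jj}=\rho_j^2(1+O(\delta)),\qquad t_j:=\tau^2\sum_{i\ne j}Z_{ji}^2=\tau^2\rho_j^2(1+O(\delta)).$$

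If $P=I$, then $V_j=t_j\Sigma$, and $\Lambda_j$ equals $t_j\Sigma$ up to a multiple of $I$. Thus $\bar m_j$ is $t_j^k\sum_l\gamma_l$ times the vector in (4).

If $P=ee^T$, put $\varpi=e^T\Sigma e\in(0,1]$. Then $V_j=t_j\varpi P$, and $\Lambda_j$ equals $(\tau Z_{jj}-t_j(1-\varpi))P$ up to a multiple of $I$. For small $\delta$, the last coefficient is at least $\tau\rho_j^2\varpi/2$. Every term of $e^T\bar m_j$ is then a nonnegative multiple of $\mathbb E(e^T\theta)^{2k+1}$, and we keep the term $l=0$.

In both cases,

$$e^T\bar m_j\ge c_\nu\,\epsilon^{2k}(\rho_j^2/\kappa)^k,$$

where $c_\nu$ denotes positive constants that depend only on $\nu$. Let $a_j=e/\sqrt s$ on $S_2$ and $a_j=0$ on $S_1$. Jensen's inequality, (9) and $\kappa\le4s/N$ yield

$$a^T\bar m\ge c_\nu\sqrt s\,\epsilon^{2k}.\tag{10}$$

### D. Failure of Dual Feasibility

We claim that, for each fixed $0<\lambda\le(1+4\delta)\alpha$,

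$$\Pr\Big(\max_{g\notin S}|r_g(\lambda)|\le\lambda+\sigma\Big)\le2p^{-10}.\tag{11}$$

*Suppose $\lambda<\lambda_0/4$.* Given $z$, the vector $(r_g)_{g\in S'\setminus S}$ is Gaussian. Its covariance is $\sigma^2$ times the Schur complement of $\Gamma$ in $X_{S'}^TX_{S'}$, which is at least $I/2$. It is therefore the sum of an $\mathcal N(0,\sigma^2I/2)$ vector and an independent vector.

For large $p$ we have $\lambda+\sigma\le\lambda_0/3$, and an $\mathcal N(0,\sigma^2/2)$ variable falls in any given interval of length $2\lambda_0/3$ with probability at most $1-p^{-1/4}$. The probability in (11) is thus at most $\exp(-sp^{-1/4})\le p^{-10}$.

*Suppose $\lambda\ge\lambda_0/4$.* The constant cosine has inner product $N^{-1/2}$ with every spike, so

$$e^Tr_{g_0}/\lambda=e^TX_{g_0}^Tw^\perp/\lambda+\sqrt{s/N}\;a^TAz.$$

The first term is at least $-20$ with probability at least $1-p^{-10}$. For the second, apply Lemma 3 in the direction of $Aa$. Then use $|Aa-a|\le\delta$, Lemma 4 and (10). With probability at least $1-p^{-10}$,

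$$a^TAz\ge(c_\nu-C\delta)\sqrt s\,\epsilon^{2k}-C\sqrt{\log p}.$$

Fix $\delta$ so that $C\delta\le c_\nu/2$. As $s\log p\le N$, we obtain

$$e^Tr_{g_0}/\lambda\ge\tfrac14c_\nu\,s\mu_B\epsilon^{2k}-C.$$

The upper bound on $\alpha$ gives $\tau\Theta\ge1/(4c_*)$ in Theorem 2, and $\tau\sqrt\Theta\ge1/(4c_*)$ in Theorem 3(b). By (7), a small $c_*$ makes $|r_{g_0}|>2\lambda\ge\lambda+\sigma$. This proves (11).

### E. Completing the Proof

Suppose that $\max_j|\xi_j|\le1$ and that some $\lambda$ gives a solution with support $S$. By Lemma 2(b) and (6),

$$\tau\min_jc_j\le|v|/\sqrt s\le1+2\delta+\tau\|F\|,$$

so $\tau\le1+3\delta$. Round $\lambda$ up to a multiple $\lambda'$ of $\sigma/p$. Then $\lambda'\le(1+4\delta)\alpha$, and Lemma 2(b),(c) give $\max_{g\notin S}|r_g(\lambda')|\le\lambda'+\sigma$.

Since $\alpha\le2\sqrt N\lambda_0$, there are at most $p^2$ such multiples. By (11), the total probability that some $\lambda$ succeeds is at most

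$$\frac s{2N}+2p^{-2}+\exp(-s/C)+p^{-11}+2p^{-8}\le\frac sN.\qquad∎$$

## VI. Discussion and Conclusions

The rotation of blocks identified in [1] is a real obstruction to support recovery. Its cost depends on the first asymmetry of the direction law, and each additional vanishing odd moment postpones it to a larger sparsity.

The results have four limitations. The blocks have a common size, and we have not tracked how the constants depend on it. The converses take $\mu_I=0$ and $\mu_B\asymp G^{-1/2}$, so they do not show that the dependence on $\mu_I$ is sharp. The threshold for (3) remains open when (4) fails. Finally, the converses concern the estimator (2) itself and do not exclude procedures that refit its output.

## VII. Appendix

### A. Proof of Lemma 2

A vector with support $S$ and block directions $z'$ solves (2) if and only if it equals $\beta_S+AX_S^Tw-\lambda Az'$ on $S$ and

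$$|X_g^T(w^\perp+\lambda X_SAz')|\le\lambda\quad\text{for all }g\notin S.$$

Strict inequalities and invertibility of $\Gamma$ give uniqueness. These are the standard optimality conditions [1], [6].

If $|v_j|>\tau c_j$, then $z_j=v_j/|v_j|$ and $\check\beta_j=\alpha(|v_j|-\tau c_j)z_j$. This proves (a). Conversely, given a solution with support $S$, the vectors $z_j'$ and $v_j'=(|\hat\beta_j|/\alpha+\tau c_j)z_j'$ solve (6). Hence $z'=z$, which proves (b).

For (c), note that $\tau\pi$ is eight times the projection onto the ball of radius $\tau/8$. It is 8-Lipschitz in $v$ and 1-Lipschitz in $\tau$. Since $8\|F\|\le1/2$, equation (6) shows that $\tau z$ is $2\sqrt s$-Lipschitz in $\tau$. ∎

### B. Proof of Lemma 3

**Step 1: The interaction matrix.** Let $K$ have the $d\times2d$ blocks $K_{ij}=[-\tau F_{ij},\ \varsigma F'_{ij}]$. Note that $\varsigma\le24\tau$ and $\tau\le2$.

The matrix $E=\Gamma-I$ has block rows of norm at most $\sqrt\kappa$. Its blocks have norm at most $8\kappa$, because $\mu_B\le8s\mu_B^2$. Both $A$ and $A^{1/2}$ have the form $I-cE+E\tilde EE$ with $c\in\{1,\frac12\}$ and $\|\tilde E\|\le2$. So the block rows and columns of $K$ have norm $O(\tau\sqrt\kappa)$, and its blocks have norm $O(\tau\kappa)$, with absolute constants. In the multi-frame case, $K_{jj}=0$. In both cases,

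$$\epsilon\le\delta,\quad\|K\|\le\delta,\quad\|K_{j\cdot}\|,\|K_{\cdot j}\|\le\epsilon,\quad\|K_{jj}\|\le\epsilon^2,\quad\|K_{ij}\|\le\delta\epsilon.\tag{12}$$

**Step 2: The inputs.** Replace $\xi_j$ by $0$ when $|\xi_j|>1$. This changes nothing outside an event of probability $p^{-11}$. The inputs $x_j=(b_j,\xi_j)$ are then independent, with $|b_j|\ge1/2$ and $|\xi_j|\le1$. Let $\varrho_j$ be half the difference between the laws of $x_j$ and $-x_j$. We claim that

$$\int f\,d\varrho_j=0\tag{13}$$

for every polynomial $f$ in $(b,\xi)$ of degree at most $2k$ whose coefficients are continuous functions of $|b|$.

Even monomials integrate to zero. For odd ones, write $\xi_j=t\theta_j+t'\upsilon$ with $t'\ge0$ and $\upsilon$ a unit vector orthogonal to $\theta_j$. By rotation invariance, $(t,t')$ is independent of $\theta_j$, and $\upsilon$ is conditionally uniform. The norm $|b_j|$ depends only on $(t,t')$.

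The conditional moments of $\upsilon$ are constant multiples of those of $\mathcal N(0,I-\theta_j\theta_j^T)$. By Wick's formula, averaging over $\upsilon$ turns an odd monomial of degree at most $2k-1$ into an odd polynomial in $\theta_j$ of degree at most $2k-1$. Its mean vanishes by $M_2$.

**Step 3: A holomorphic substitute for (6).** Let $\phi(v)=v/\sqrt{v^Tv}$, and let $\phi_b(h)$ be the Taylor polynomial of degree $2k$ of $\phi(b+h)$ at $h=0$. For $x=(b,\xi)$ and $h\in\mathbb C^d$, define

$$\Phi(x,h)=\Big(\phi_b(h)\exp\big(-(h^Th)^{k+1}\big),\ \xi\Big).$$

On the convex set $|\operatorname{Im}h|\le1$ we have $\operatorname{Re}(h^Th)^{k+1}\ge\frac12|\operatorname{Re}h|^{2k+2}-C$. Hence $\Phi$ and its first two derivatives in $h$ are bounded there by some $B=B(d,k)\ge1$. Since $\pi(v)=\phi(v)$ for $|v|\ge1/4$, we have for real $h$

$$|\Phi(x,h)-(\pi(b+h),\xi)|\le C\min\{1,|h|\}^{2k+1}.\tag{14}$$

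As $B\delta\le1/2$, the system

$$u_j=\Phi(x_j,h_j),\qquad h=Ku$$

has a unique real solution $u=u(x)$. It satisfies $u(-x)=-u(x)$. Write $u_j=(\tilde z_j,\xi_j)$ and $J_j=\partial_h\Phi(x_j,h_j)$, and define $m=\mathbb E\tilde z$.

**Step 4: Changing one block.** Fix $x$ and $j$, and put $R=1/(6B\epsilon)\ge B$. For $q\in\mathbb C^{2d}$ with $|q|\le R$, we hold block $j$ at the value $q$ and let the others adjust. That is, we define $\Delta=\Delta^j(q)$ by $\Delta_j=0$ and

$$\Delta_i=\Phi(x_i,h_i+M_i)-\Phi(x_i,h_i)\quad(i\ne j),\qquad M=K_{\cdot j}(q-u_j)+K\Delta.\tag{15}$$

If $|\Delta|\le1$, then $|M|\le2R\epsilon+\delta\le1/B$. So (15) is a contraction of the unit ball. Its solution is holomorphic in $q$, real for real $q$, and $2B\epsilon$-Lipschitz. By (12), the field $H(q)=h_j+M_j$ at block $j$ satisfies

$$\operatorname{Lip}(H)\le3B\epsilon^2,\qquad|H(q)-h_j|\le\epsilon.\tag{16}$$

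If $x'$ differs from $x$ only in block $j$ and $u'=u(x')$, uniqueness of real solutions gives

$$u_i'=u_i+\Delta_i^j(u_j')\quad(i\ne j),\qquad u_j'=\Phi(x_j',H(u_j')).\tag{17}$$

Now choose an arbitrary admissible $q^j$ for each $j$. Let $\mathbf\Delta$ and $\mathbf M$ be the matrices whose $j$th columns $\Delta^j,M^j$ solve (15) for $q^j$. The vectors $q^j-u_j$ occupy different blocks, so

$$\|\mathbf M\|\le\delta(2R+\|\mathbf\Delta\|).$$

For $i\ne j$, Taylor's theorem gives $|\Delta_i^j-J_iM_i^j|\le B|M_i^j|^2$. The matrix with off-diagonal blocks $J_iM_i^j$ and zero diagonal has norm at most $2B\|\mathbf M\|$. The scalar matrix $(|M_i^j|^2)$ has column sums at most $1$ and row sums at most $d\|\mathbf M\|^2$. By Schur's test, its norm is at most $\sqrt d\,\|\mathbf M\|$. Thus $\|\mathbf\Delta\|\le C\|\mathbf M\|$, and for small $\delta$ we conclude that $\|\mathbf\Delta\|\le C\delta R$.

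Because the $q^j$ were arbitrary, every $a$ with $|a|\le1$ satisfies

$$\sum_j\iota_j^2\le C\delta^2,\qquad\text{where }\ \iota_j:=R^{-1}\sup_{|q|\le R}|a^T\Delta^j(q)|.\tag{18}$$

The Schwarz lemma and (17) then give

$$|a^T(\Delta^j(q)-\Delta^j(0))|\le2\iota_j|q|,\qquad|a^T(u'-u)|\le4B(|a_j|+\iota_j).\tag{19}$$

**Step 5: Concentration.** We use [15, Theorem 6.7]. Let $Y$ be a function of independent variables, and let $Y_j$ be its infimum over the $j$th variable. If $\sum_j(Y-Y_j)^2\le V$ for a constant $V$, then $\Pr(Y>\mathbb EY+t)\le\exp(-t^2/2V)$.

Let $f$ be convex and 1-Lipschitz, and apply (18) and (19) to a subgradient $a$ of $f$ at $u(x)$. This verifies the hypothesis for $Y=f(u)$ with $V=C$. Therefore

$$\Pr\big(f(u)>\mathbb Ef(u)+t\big)\le\exp(-t^2/C).\tag{20}$$

This holds for any independent inputs with $|b_j|\ge1/2$ and $|\xi_j|\le1$. Taking $f$ linear and using (12), we get

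$$\mathbb E|h_j-\mathbb Eh_j|^l\le C\epsilon^l\qquad(l\le4k+2).\tag{21}$$

**Step 6: Expansion in one input.** Put $\epsilon_j=\epsilon+\min\{1,|h_j|\}$ and

$$D_j=\int a^Tu(x')\,\varrho_j(dx_j'),$$

where $x'$ agrees with $x$ outside block $j$. We claim that

$$|D_j|\le C(|a_j|+\iota_j)\,\epsilon_j^{2k}.\tag{22}$$

Let $T=1/(6B^2\epsilon_j)$, and call $j$ *regular* if $T\ge2$. For irregular $j$, the claim follows from (19). For regular $j$ and complex $|t|\le T$, consider

$$q=t\,\Phi(x_j',tH(q)).\tag{23}$$

By (16), $|tH(q)|\le1$, and the right side is a $\frac12$-contraction of the ball $|q|\le R$. The solution $q(t)$ is holomorphic and satisfies $|q(t)|\le B|t|$. By (17), $q(1)=u_j'$. Up to a term that does not depend on $x_j'$, we therefore have $a^Tu(x')=f(1)$, where

$$f(t)=a_j^Tq(t)+a^T\big(\Delta^j(q(t))-\Delta^j(0)\big).\tag{24}$$

By (19) and Cauchy's estimate, the coefficient of $t^l$ in $f$ has modulus at most $B(|a_j|+2\iota_j)T^{1-l}$.

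Write $x_j'=(b,\xi)$. Near $t=0$, equation (23) differs by terms of order $t^{2k+2}$ from

$$q=\left(\frac{tb+t^2H(q)}{\sqrt{|b|^2+2(tb)^TH(q)+t^2H(q)^TH(q)}},\ t\xi\right).\tag{25}$$

Treat $|b|$ as a separate parameter. By the implicit function theorem, the solution of (25) is a holomorphic function of $(tb,t\xi,t^2)$ near the origin. Hence, for $l\le2k+1$, the coefficient of $t^l$ in $q$ and in $f$ is a polynomial of degree at most $l$ in $(b,\xi)$, with coefficients continuous in $|b|$.

By (13), the terms with $l\le2k$ integrate to zero. Summing the bounds on the remaining terms gives (22).

**Step 7: The mean.** Multiply the inputs by independent random signs of mean $\omega\in[0,1]$, and write $\mathbb E_\omega$ for the resulting expectation. Then $\mathbb E_1=\mathbb E$, and $\mathbb E_0u=0$ because $u$ is odd. Differentiating the product measure gives

$$\frac d{d\omega}\mathbb E_\omega a^Tu=\sum_j\mathbb E_\omega D_j.\tag{26}$$

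We have $\epsilon_j^{4k}\le C(\epsilon^{4k}+|h_j-\mathbb E_\omega h_j|^{4k}+|\mathbb E_\omega h_j|^2)$. So (21) implies

$$\sum_j\mathbb E_\omega\epsilon_j^{4k}\le C\big(s\epsilon^{4k}+\delta^2|\mathbb E_\omega u|^2\big).\tag{27}$$

By (18), (22), (27) and the Cauchy–Schwarz inequality, the modulus of (26) is at most $C(\sqrt s\,\epsilon^{2k}+\delta|\mathbb E_\omega u|)$. Integrate, take the supremum over $a$ and $\omega$, and absorb the last term. This yields

$$\sup_\omega|\mathbb E_\omega u|\le C\sqrt s\,\epsilon^{2k},\tag{28}$$

and in particular the asserted bound on $|m|$.

**Step 8: Return to $z$.** Let $\psi(t)=t^{2k+1}$ on $[0,1]$, continued along its tangent for $t>1$. The function

$$Q(u)=\Big(\sum_j\psi(|(Ku)_j|)^2\Big)^{1/2}$$

is convex and $C$-Lipschitz. By (6) and (14),

$$|z-\tilde z|\le8\|F\|\,|z-\tilde z|+CQ(u),$$

so $|z-\tilde z|\le CQ(u)$. Also $\psi(|h_j|)\le|h_j-\mathbb Eh_j|^{2k+1}+C|\mathbb Eh_j|$. Hence (21) and (28) give $\mathbb EQ(u)\le C\delta\sqrt s\,\epsilon^{2k}$. Apply (20) to $Q/C$ and to $\pm a^T\tilde z$, with $t=C\sqrt{\log p}$. ∎

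### C. Proof of Lemma 4

We evaluate (26) for the test vector with blocks $(a_j,0)$. Fix $\omega$ and write $\langle Y_j\rangle=s^{-1}\sum_j\mathbb E_\omega Y_j$. By (5), (21), (27) and (28),

$$\langle\epsilon_j^{4k}\rangle\le C\epsilon^{4k},\qquad\langle|h_j|^2\rangle\le C\epsilon^2,\qquad\mathbb E|\xi_j|^2\le\delta^2.\tag{29}$$

We also write $\theta_j$ for the direction multiplied by its sign. It is centered, has second moment $\Sigma$, and satisfies $|b_j-\theta_j|\le|\xi_j|/2$. The unsubscripted $\theta$ has law $\nu$.

**Step 1: The field is nearly affine.** In (15), the bounds (12) give $|K\Delta|\le\delta$ and $\max_i|M_i|\le2\delta$, while $|M|\le1$. So the vector with blocks $\Delta_i-J_iK_{ij}(q-u_j)$, $i\ne j$, has norm $O(\delta)$. Multiplying by the $j$th block row of $K$ gives, uniformly for $|q|\le R$,

$$H(q)=h_j+L_jq+O(\delta\epsilon),\qquad L_j=K_{jj}+\sum_{i\ne j}K_{ji}J_iK_{ij}.$$

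Here $\|L_j\|\le2B\epsilon^2$, and $L_ju_j$ has been absorbed in the error. Write $L_j=[L_j',L_j'']$ with square blocks.

For regular $j$, let $q^0(t)$ solve (23) with $h_j+L_jq$ in place of $H(q)$. The same contraction argument applies, and it gives $|q(t)-q^0(t)|\le CT^2\delta\epsilon\le C\delta T$ on $|t|\le T$. Let $\mathcal P_j(x_j')$ consist of the first $d$ coordinates of the coefficient of $t^{2k+1}$ in $q^0$. Cauchy's estimates in (24) show that

$$D_j=\mathbf 1_{\{j\text{ regular}\}}\,a_j^T\!\int\mathcal P_j\,d\varrho_j+O\Big(\big(\iota_j+|a_j|(\delta+\epsilon_j)\big)\epsilon_j^{2k}\Big).\tag{30}$$

For irregular $j$ this follows from (22), since then $\epsilon_j\ge1/C$. By (18) and (29), the errors contribute $O(\delta\sqrt s\,\epsilon^{2k})$ to (26).

**Step 2: The top-degree term.** By (13), only the part of $\mathcal P_j$ of degree exactly $2k+1$ contributes. It is obtained by setting the argument $t^2$ in (25) to zero. The first $d$ coordinates of the solution are then $\zeta tb/|b|$, where

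$$\zeta=\Big(1+2t\frac{b^Th_j}{|b|^2}+2t^2\zeta\frac{b^TL_j'b}{|b|^3}+2t^2\frac{b^TL_j''\xi}{|b|^2}\Big)^{-1/2}.$$

The resulting coefficient of $t^{2k+1}$ is odd in $(b,\xi)$, so integrating it against $\varrho_j$ amounts to taking its expectation. Replacing $(b,\xi)$ by $(\theta,0)$ changes it by $O(|\xi|\epsilon_j^{2k})$. Therefore

$$\int\mathcal P_j\,d\varrho_j=\Psi(h_j,-L_j')+O(\delta\epsilon_j^{2k}),\qquad\Psi(h,\Lambda):=\sum_{l=0}^k\gamma_l'\,\mathbb E_\theta\big[(\theta^Th)^{2l}(\theta^T\Lambda\theta)^{k-l}\theta\big].$$

Here $\gamma_l'$ is the coefficient of $\chi_1^{2l}\chi_2^{k-l}$ in the power series solution of $\zeta=(1-2\chi_1-2\chi_2\zeta)^{-1/2}$. All coefficients of $(1-2\chi)^{-1/2}$ are positive. By induction on the degree, those of $\zeta$ are at least those of $(1-2\chi_1-2\chi_2)^{-1/2}$. Thus $\gamma_l'>0$.

**Step 3: Replacing the arguments.** Put $\eta_j=-\tau\sum_{i\ne j}F_{ji}\theta_i$ and $u_i^0=\Phi(x_i,0)$. Then

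$$h_j-\eta_j=(K(u-u^0))_j+K_{jj}u_j^0+\sum_{i\ne j}K_{ji}\big(u_i^0-(\theta_i,0)\big).$$

We have $|K(u-u^0)|\le B\delta|h|$, and the second term is $O(\epsilon^2)$. The vectors $u_i^0-(\theta_i,0)$ are independent, centered by (13), and of size $O(|\xi_i|)$. Since $\sum_i\|K_{ji}\|^2\le d\epsilon^2$, (29) gives

$$\langle|h_j-\eta_j|^2\rangle\le C\delta^2\epsilon^2.\tag{31}$$

The upper half of $J_i$ is $I-\theta_i\theta_i^T+O(|h_i|+|\xi_i|)$, and its lower half is zero. With $\pi_{ji}=\|K_{ji}\|\|K_{ij}\|$, it follows that

$$L_j'+\Lambda_j=\tau^2\sum_{i\ne j}F_{ji}(\Sigma-\theta_i\theta_i^T)F_{ij}+O\Big(\sum_i\pi_{ji}(|h_i|+|\xi_i|)\Big).$$

The symmetric matrix $(\pi_{ji})$ has row sums $O(\epsilon^2)$, hence norm $O(\epsilon^2)$, and its entries are at most $\delta^2\epsilon^2$. The first sum has independent centered terms. Consequently,

$$\langle\|L_j'+\Lambda_j\|^2\rangle\le C\delta^2\epsilon^4.\tag{32}$$

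From the form of $\Psi$, and because $\epsilon_j\ge1/C$ for irregular $j$,

$$\begin{aligned}\big|\mathbf 1_{\{j\text{ regular}\}}\Psi(h_j,-L_j')-\Psi(\eta_j,\Lambda_j)\big|\le{}&C(\epsilon_j+|\eta_j|)^{2k-1}\big(|h_j-\eta_j|+\epsilon^{-1}\|L_j'+\Lambda_j\|\big)\\&+C(\epsilon_j+|\eta_j|)^{2k+1}.\end{aligned}$$

Hoeffding's inequality gives $\mathbb E_\omega|\eta_j|^{4k}\le C\epsilon^{4k}$. By (29), (31), (32) and the Cauchy–Schwarz inequality, the average $\langle\cdot\rangle$ of the right side is $O(\delta\epsilon^{2k})$.

**Step 4: Gaussian moments.** For fixed $\theta$, the variable $\theta^T\eta_j$ is a sum of independent centered terms, each bounded by $\delta\epsilon$. Its variance is $\theta^TV_j\theta\le\epsilon^2$. Its cumulants of order $l$, $3\le l\le2k$, are therefore $O(\delta\epsilon^l)$. Hence

$$\mathbb E_\omega(\theta^T\eta_j)^{2l}=(2l-1)!!\,(\theta^TV_j\theta)^l+O(\delta\epsilon^{2l})\qquad(0\le l\le k).$$

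With $\gamma_l=(2l-1)!!\,\gamma_l'$ and $\|\Lambda_j\|\le C\epsilon^2$, this gives $\mathbb E_\omega\Psi(\eta_j,\Lambda_j)=\bar m_j+O(\delta\epsilon^{2k})$.

Combining the four steps, the derivative (26) equals $a^T\bar m+O(\delta\sqrt s\,\epsilon^{2k})$ for every $\omega$. Integration over $[0,1]$ proves the lemma. ∎
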